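# Taking Turns in Selfish Routing: A Nearly Tight Bicriteria Bound for Convex Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal traffic flow makes some users travel longer than others with the same origin and destination. On a single day, removing this envy can raise the cost by an unbounded factor. We study what changes when users compare their total travel times over $T$ days. A planner who knows the instance publishes a menu of $T$-day itineraries, and nonatomic users choose selfishly from the menu. Every resulting equilibrium is exactly envy free.

Our main theorem concerns multi-commodity networks with differentiable, nondecreasing, convex latencies. It gives a menu whose equilibria cost no more per day than an optimal routing of $1+O(\log^{10}T/T)$ times the demand. The hidden constant is independent of the network and of how steep the latencies are. This is a multi-day form of the bicriteria theorem of Roughgarden and Tardos, in which the factor is $2$. The proof uses a fixed point and establishes existence only.

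The rate is optimal up to logarithms, and one logarithm is unavoidable: envy-free schedules can require a factor $1+\Omega(\log T/T)$. For BPR latencies with an arbitrary common exponent, we match this lower bound with an efficient construction. For arbitrary continuous nondecreasing latencies, we obtain the factor $1+2/\sqrt T$.

## 1 Introduction

### 1.1 The one-day barrier: Fairness vs Efficiency

A routing application would like to minimize total delay, and also to give equal delays to users who make the same trip. These goals conflict. Send one unit of traffic over two parallel links with latencies $1$ and $x^p$. Every flow that treats all users equally costs $1$, while the optimal cost tends to $0$ as $p$ grows.

Roughgarden and Tardos [1] found a comparison that remains meaningful for such steep latencies: an equilibrium costs no more than an optimal routing of twice the demand. The same example shows that the factor $2$ is best possible, even if the planner may pick any flow with equal delays.

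Basu, Yang, Lianeas, Nikolova and Chen [2] studied this conflict through *envy-free* flows, in which a user compares her path only with the paths given to others. They proved that the best such flow is NP-hard to find. They also observed that a random rotation of user identities makes any flow envy free in expectation, and they asked how fairness should be understood once routing is randomized.

### 1.2 Taking Turns

Equal expectations do not compensate the user who draws the slow route. Commuters travel repeatedly, however, so we can ask that their *realized* travel times over $T$ days be equal. This is the envy-freeness of [2] in a series composition of $T$ copies of the network. An example in Section 7.1 of [2] shows that such a composition can have fair flows far better than those of a single copy.

Exact equality also gives stability. If the planner publishes the itineraries in use and lets everyone choose among them, nobody wants to switch. No money changes hands, and the planner does not dictate how many users take each itinerary. As in [2], users are assumed to consider only the options they are offered.

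We ask how quickly the factor $2$ falls to $1$ as $T$ grows, uniformly over networks and latency functions.

### 1.3 Related Work

One-day compromises between fairness and cost have been studied through constrained system optima [3], min-max flows [4], approximate equilibria [5] and average unfairness [6]. Bonifaci, Harks and Schäfer [7] improve the factor $2$ by Stackelberg routing, in which the controlled users may be treated worse than the others.

The closest work is that of Hoffmann, Bujak, Jamróz and Kucharski [8] on *Wardropian cycles*, which equalize travel times by permuting drivers within a fixed optimal flow. Their general construction takes as many days as the commodity has drivers, divided by the greatest common divisor of its path flows. They show that shortening it by splitting the drivers into groups of equal mean time is NP-hard. They also bound a driver's average deviation after $T$ days by the range of the path times divided by $T$. We fix $T$ in advance, require exact equality, and allow the daily flows to change.

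Artificial currencies steer repeated routing on parallel links toward the optimum in the long run [9, 10]. The general idea of linking many decisions in order to dispense with payments is due to Jackson and Sonnenschein [11]. Coupling random variables so that their sum is constant is known as mixability [12]. In our setting, the values to be mixed depend on the marginals that we choose.

### 1.4 Contribution

Let $\varepsilon_T$ be the least relative increase in demand that always pays for exact envy-freeness over $T$ days (Definition 3). We prove the following bounds for multi-commodity networks.

| Latencies | Lower bound on $\varepsilon_T$ | Upper bound on $\varepsilon_T$ |
|---|---|---|
| Continuous | $\Omega(\log T/T)$ | $2/\sqrt T$ (Theorem 1) |
| Differentiable and convex | $\Omega(\log T/T)$ | $O(\log^{10}T/T)$ (Theorem 2) |
| BPR, any common exponent | $\Omega(\log T/T)$ (Theorem 3) | $O(\log T/T)$ (Theorem 4) |

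Each upper bound holds for every equilibrium of a suitable menu. The lower bound holds for every envy-free schedule.

Theorem 2 is the main result. It covers polynomials of all degrees with nonnegative coefficients, and it extends to M/M/1 delays.

The difficulty is that equalizing travel times requires moving some flow, which changes the travel times of every commodity on the same edges. We confine all daily flows between a floor and a ceiling, so that monotonicity bounds these side effects in advance. We then put the same sensitivity to use: on days that lie at different points between floor and ceiling, exchanging two paths adjusts a user's total by a controlled amount. A fixed-point argument makes the available adjustments large enough for almost all commodities at once.

## 2 Preliminaries

### 2.1 Network and Flows

**Network.** An instance consists of a finite directed graph and finitely many commodities. Commodity $k$ has demand $d_k>0$ and a set $\mathcal P^k$ of simple origin–destination paths. Each edge has a nonnegative, continuous, nondecreasing latency $\ell_e$.

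An instance is *convex* if every $\ell_e$ is differentiable and convex. It is a *BPR instance* if $\ell_e(x)=\alpha_e+\beta_ex^p$, with $\alpha_e,\beta_e\ge0$ and a common exponent $p\ge1$.

**Flows.** A path flow divides each demand among its paths and induces edge loads $x$. We write $\ell(x)=(\ell_e(x_e))_e$ and $\ell_P(x)=\sum_{e\in P}\ell_e(x_e)$. Inequalities between vectors are coordinatewise.

### 2.2 Costs and Optima

**Costs.** The social cost is $SC(x)=\langle\ell(x),x\rangle$. We write $\mathrm{OPT}(c)$ for the minimum social cost when all demands are multiplied by $c$.

**Marginal costs.** In a convex instance, let $x^*$ attain $\mathrm{OPT}(c)$, and give edge $e$ the length $\ell_e(x^*_e)+x^*_e\ell'_e(x^*_e)$. By first-order optimality, the paths used by commodity $k$ are shortest for these lengths. Let $M_k$ be their length, and let $M=\sum_kd_kM_k$. The tangent inequality for the convex function $SC$ gives

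$$\mathrm{OPT}(c+\gamma)\ge SC(x^*)+\gamma M\qquad(\gamma\ge0).\tag{1}$$

## 3 Solution Concepts

**Definition 1 (Envy-free schedule).** An *itinerary* of commodity $k$ is a sequence $(P_1,\dots,P_T)$ of paths in $\mathcal P^k$. A *schedule* divides each demand among itineraries and induces daily loads $x^1,\dots,x^T$. An itinerary costs $\frac1T\sum_t\ell_{P_t}(x^t)$, and the schedule costs $\frac1T\sum_tSC(x^t)$. The schedule is *envy free* if, within each commodity, all used itineraries have equal cost.

**Definition 2 (Menu equilibrium).** A *menu* specifies a nonempty set of itineraries for each commodity. An *equilibrium* is a schedule supported on the menu in which every used itinerary is a cheapest one offered to its commodity.

Equilibria are envy free. They exist because a minimizer of $\sum_{t,e}\int_0^{x^t_e}\ell_e$ over the schedules on the menu is an equilibrium. If $x$ is an equilibrium and $z$ is any schedule on the same menu, then

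$$\sum_t\langle\ell(x^t),x^t-z^t\rangle\le0.\tag{2}$$

**Definition 3.** For a family of instances, $\varepsilon_T$ is the infimum of all $\varepsilon\ge0$ such that every instance in the family has an envy-free $T$-day schedule of cost at most $\mathrm{OPT}(1+\varepsilon)$.

*Example.* Take unit demand on links with latencies $1$ and $x$. If two halves of the population alternate between the links, the schedule is optimal and envy free after two days.

Now take latencies $1$ and $Tx$. The second link is faster only when it carries less than $1/T$. Some users therefore never get a fast day, and every envy-free schedule costs at least $1$. Since $\mathrm{OPT}(1+\varepsilon)=1+\varepsilon-1/(4T)$, some loss is unavoidable for every $T$.

## 4 From Nearly Equal to Equal

We first show how to turn a nearly envy-free schedule into a menu. We may measure itineraries at reference loads $w^t$ below the true loads.

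**Lemma 1.** Let $z$ be a schedule and $\gamma>0$. Let $x^*$ and $w^t$ be load vectors with $w^t\le z^t$ and $(1+\gamma)z^t\le x^*$ for all $t$. Suppose that $\frac1T\sum_t\ell_{P_t}(w^t)$ varies by at most $R_k$ over the itineraries used by commodity $k$. Put

$$R=\sum_kd_kR_k+\frac1T\sum_t\langle\ell(z^t)-\ell(w^t),z^t-w^t\rangle.$$

Then every equilibrium of the menu of itineraries used by $z$ costs at most $\frac1T\sum_t\langle\ell(x^*),z^t\rangle+R/\gamma$.

*Proof.* Let $x$ be an equilibrium. The hypothesis gives $\frac1T\sum_t\langle\ell(w^t),z^t-x^t\rangle\le\sum_kd_kR_k$. Together with (2), this yields

$$\frac1T\sum_t\langle\ell(x^t)-\ell(w^t),x^t-z^t\rangle\le\sum_kd_kR_k.$$

On each edge and day, with indices omitted,

$$(\ell(x)-\ell(w))(x-z)+(\ell(z)-\ell(w))(z-w)\ge\gamma z\,(\ell(x)-\ell(x^*)).$$

If $x>x^*$, this follows from $x-z\ge\gamma z$ and $w\le x^*$. Otherwise the right side is nonpositive. The first product is negative only when $w<x<z$, and then its absolute value is at most the second product.

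Summing gives $\frac1T\sum_t\langle\ell(x^t)-\ell(x^*),z^t\rangle\le R/\gamma$. A second use of (2) completes the proof. ∎

A sorted, deterministic version of the rotation in [2] now gives a bound for all latencies.

**Theorem 1.** For every instance and every $T\ge1$, there is a menu whose equilibria cost at most $\mathrm{OPT}(1+2/\sqrt T)$.

*Proof.* Let $\gamma=1/\sqrt T$, and let $x^*$ attain $\mathrm{OPT}(1+2\gamma)$. Remove the slowest $\gamma d_k$ units of each commodity $k$, and let $q_k$ be the largest latency under $x^*$ among its remaining paths. Divide the remaining flow by $1+\gamma$ to obtain a flow $z$ for the original demands. Then

$$SC(x^*)\ge\langle\ell(x^*),z\rangle+\gamma\sum_kd_kq_k.$$

Arrange the flow of commodity $k$ along $[0,1)$ in increasing order of $\ell_P(z)$. On day $t$, user $u\in[0,1)$ takes the path at position $u+t/T \pmod 1$. Each user visits each interval $[j/T,(j+1)/T)$ once. The ranges of latency within these intervals sum to at most $q_k$.

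Lemma 1 therefore applies with $w^t=z^t=z$ and $R_k=q_k/T$. Its error term is $R/\gamma=\gamma\sum_kd_kq_k$. ∎

To approach the rate $1/T$ through Lemma 1, we need $R$ of order about $T^{-2}$. Users' *totals* must then agree to within about a $1/T$ fraction of one trip. Rotation only makes them agree to within one trip.

## 5 Convex Latencies

**Theorem 2.** There is an absolute constant $C$ such that, for every convex instance and every $T\ge2$, there is a menu whose equilibria cost at most $\mathrm{OPT}(1+C\log^{10}T/T)$.

By Theorem 1, we may assume that $T$ exceeds a suitable absolute constant. Section 5.2 expresses path lengths through a few other paths. Section 5.3 constructs the floor and ceiling, and Section 5.4 constructs the itineraries.

### 5.1 Setup

**Parameters.** Let $L=\lceil\log_2T\rceil$ and $r=2L$. Let $\Phi$ consist of $0$ and the numbers $0.9^j/2$ for $j=0,1,\dots$, up to and including the first that is at most $1/T$. Thus $|\Phi|=\Theta(L)$. Set

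$$n_1=5r^3,\qquad n_2=300r^5,\qquad D_1=16rn_1,\qquad D_2=128Ln_2|\Phi|^2,$$

$$D_3=(L+1)D_2+(4r+2)D_1,\qquad W=(4r+1)D_3,\qquad\delta=2W/T.$$

Then $D_1=\Theta(L^4)$, $D_2=\Theta(L^8)$ and $\delta=\Theta(L^{10}/T)$.

**Weights.** Fix an optimal path flow for $1+3\delta$ times the demand, with loads $x^*$ and marginal costs $M_k$. From now on, a *path* of a commodity is one that it uses in this flow. Let $\mu^k$ be the path flow of commodity $k$, scaled to total weight $T$. For weights $\nu=(\nu^k)_k$, define

$$x(\nu)_e=\sum_k\frac{d_k}T\sum_{P\ni e}\nu^k_P,\qquad\lambda_P(\nu)=\ell_P(x(\nu)).$$

Thus $x^*=(1+3\delta)x(\mu)$. The map $\lambda$ is nondecreasing, and $\lambda_P(\nu)\le M_k$ for paths of commodity $k$ when $\nu\le\mu$. For $w\le w'\le x^*$, convexity and the definition of $M_k$ give

$$\ell_e(w'_e)-\ell_e(w_e)\le\ell'_e(x^*_e)(w'_e-w_e),\qquad\sum_{e\in P}x^*_e\ell'_e(x^*_e)\le M_k.\tag{3}$$

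A commodity with $M_k=0$ sees only zero lengths at these loads. We keep its weights at $\mu^k$ throughout and otherwise ignore it.

When discussing one commodity, we omit the superscript $k$ and write $\eta=M_k/T$. We use $|\nu|$ for total weight, $\nu(A)$ for the weight of a set $A$ of paths, and $\nu|_A$ for the restriction to $A$. The argument of $\lambda$ always includes all commodities. Finally, $[s]=\min\{1,\max\{0,s\}\}$.

### 5.2 Short Representations

Fix one commodity and lengths $a_P\in[0,M_k]$. We use an approximate form of the dissociated sets of additive combinatorics [13].

A set of paths is *independent* if any two distinct subsets of equal size have $a$-sums differing by more than $\eta$. An independent set of size $s$ satisfies $2^s\le(s+1)(sT+1)$. This fails for $s=r$, so independent sets have fewer than $r$ elements.

A *representation* of $P$ is a pair $(U,V)$ of disjoint sets of paths with $|V|=|U|+1$ and $|U\cup V|\le r$. Its *error* is $|a(V)-a(U)-a_P|$. For example, $(\emptyset,\{P\})$ has error zero. If $I$ is independent but $I\cup\{P\}$ is not, then $P$ has a representation inside $I$ of error at most $\eta$: take two offending subsets and cancel their common elements.

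For weights $w$, a *packing* assigns nonnegative amounts to representations of $P$, so that those containing any given path $Q$ receive at most $w_Q$ in total. Each unit assigned to a representation earns $[2-\text{error}/\eta]$. Let $\pi_P(w)$ be the largest total that a packing can earn.

The function $\pi_P$ is nondecreasing in $w$. Removing total weight $s$ from $w$ decreases it by at most $s$. It is jointly continuous in $w$ and $a$, since packings are bounded and the earnings are continuous in $a$.

**Lemma 2.** For any set $F$ of paths, weights $w$ and $D>0$, there is $F'\subseteq F$ such that $w(F\setminus F')\le2rD$ and $\pi_P(w|_{F'})\ge D$ for all $P\in F'$.

*Proof.* Repeatedly delete a path whose packing value within the current set is below $D$. Let $F'$ be what remains. Every deleted path has $w_P<D$, because it represents itself.

Take bins indexed by $[0,2D]$, each holding an independent set, initially empty. Insert the deleted paths in reverse order, putting $P$ into bins of total measure $w_P$. Each bin that cannot accept $P$ supplies a representation of error at most $\eta$. These representations form a packing among the paths deleted after $P$, so those bins have measure less than $D$. The insertion is therefore possible. Every bin holds at most $r$ paths, which proves the bound. ∎

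### 5.3 A Floor and a Ceiling

We exclude paths whose lengths are hard to represent, and paths that are exceptionally sensitive to changes in flow. Exclusions themselves change lengths and sensitivities. The next lemma makes these choices consistent across commodities.

**Lemma 3.** One can choose for each commodity a set $A$ of paths and nonnegative weights $y$ and $v$ with the following properties. Write $\hat y=\mu|_A$, $a=\lambda(y)$ and $h=\lambda(\hat y)-a$.

1. $y+v\le\hat y$ and $|y|\ge T-W$.
2. For the lengths $a$, every $P\in A$ has $\pi_P(v)\ge D_1$.
3. Outside an *exceptional* set of commodities with $\sum d_kM_k\le M/T^2$, each commodity has a number $\sigma\in(0,M_k]$ such that $h_P\le4\sigma$ on $A$, and either $\sigma\le\eta$ or $\mu\{P\in A:h_P>\sigma/2\}\ge D_2/2$.

We call $y$ the *floor*, $\hat y$ the *ceiling* and $v$ the *reserve*.

*Proof.* To obtain continuity, we give each path an entry level $g_P$. At the end, we admit the paths whose level is at most a common threshold.

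*Step 1: The fixed point.* Each commodity has variables $v_P\in[0,\mu_P]$, $g_P\in[0,1]$ and $\tau_0,\dots,\tau_L\in[0,1]$. Let $\kappa=T^{-3}$. For $\xi\in[0,1]$, put

$$y_P=(\mu_P-v_P)\bigl(1-[g_P/\kappa]\bigr),\qquad\hat y_P(\xi)=y_P+(\mu_P-y_P)\bigl[1+(\xi-g_P)/\kappa\bigr].$$

Let $a=\lambda(y)$ and $h(\xi)=\lambda(\hat y(\xi))-a$, where all commodities are evaluated at the same $\xi$. The vector $h(\xi)$ is nondecreasing in $\xi$. With $\sigma_i=2^{-i}M_k$, define

$$f^i_P=\tau_i\left[\frac{h_P(\tau_i)}{\sigma_i}-1\right],\qquad f_P=\max_{0\le i\le L}f^i_P,$$

$$N_i=\sum_P\mu_P\left[\frac{2h_P(\tau_i)}{\sigma_i}-1\right]\left[1-\frac{\max_{j<i}f^j_P}\kappa\right].$$

An empty maximum is zero. Informally, $f^i$ holds back the paths that are sensitive at scale $\sigma_i$ until level $\tau_i$, and $N_i$ counts those not already held back by a larger scale.

Apply the following updates to all commodities simultaneously:

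$$\tau_i\leftarrow[\tau_i+D_2-N_i],\qquad v_P\leftarrow\mu_P\bigl[v_P/\mu_P+D_3-\pi_P(v)\bigr],$$

$$g_P\leftarrow\min_{S\ni P}\ \max_{Q\in S}\ \max\Bigl\{f_Q,\ \bigl[2-\pi_Q(v|_S)/D_1\bigr]\Bigr\}.$$

Here $S$ ranges over sets of paths of the commodity. This is a continuous map of a finite product of intervals to itself. By Brouwer's theorem it has a fixed point, at which

$$\tau_i>0\Rightarrow N_i\le D_2,\qquad\tau_i<1\Rightarrow N_i\ge D_2,\tag{4}$$

$$v_P>0\Rightarrow\pi_P(v)\le D_3,\qquad v_P<\mu_P\Rightarrow\pi_P(v)\ge D_3.\tag{5}$$

*Step 2: Little weight is excluded.* For $0\le\xi<1$, let $A(\xi)=\{P:g_P\le\xi\}$ and $F(\xi)=\{P:f_P\le\xi\}$. If $P\in A(\xi)$, a set $S$ attaining the minimum for $g_P$ lies inside both $A(\xi)$ and $F(\xi)$. Hence

$$A(\xi)\subseteq F(\xi),\qquad\pi_P(v|_{A(\xi)})\ge D_1\quad\text{for }P\in A(\xi).\tag{6}$$

If $f_P>0$, take the least $i$ with $f^i_P>0$. Then $\tau_i>0$, and $P$ contributes its full weight $\mu_P$ to $N_i$. By (4),

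$$\mu\{P:f_P>0\}\le(L+1)D_2.\tag{7}$$

Apply Lemma 2 to $F(\xi)$, with weights $v$ and $D=2D_1$, to obtain $F'$. By (5) and (7), every path with $v_P<\mu_P$ satisfies

$$\pi_P(v|_{F'})\ge D_3-(L+1)D_2-4rD_1=2D_1.$$

Thus $S=F'\cup\{P\in F(\xi):v_P<\mu_P\}$ certifies that all its members lie in $A(\xi)$. The other paths of $F(\xi)$ have $v_P=\mu_P$, so

$$\mu(F(\xi)\setminus A(\xi))\le4rD_1.\tag{8}$$

Next apply Lemma 2 to all paths, with weights $v$ and $D=2D_3$. By (5), no path with $v_P>0$ survives, so $|v|\le4rD_3$. Using (7) and (8) with $\xi=0$,

$$T-|y|\le|v|+\mu\{P:g_P>0\}\le W.$$

*Step 3: The common threshold.* Draw $\xi$ uniformly from $[1/3,2/3]$. Call a commodity exceptional if one of its $\tau_i$ lies in $(\xi-\kappa,\xi]$. This has probability at most $3(L+1)\kappa\le T^{-2}$. Fix $\xi$ for which the exceptional commodities have $\sum d_kM_k\le M/T^2$.

Put $A=A(\xi)$ and replace $v$ by $v|_A$, keeping $y$ unchanged. The floor vanishes outside $A$, so properties 1 and 2 follow. For every commodity, $\hat y(\xi-\kappa)\le\mu|_A\le\hat y(\xi)$. Therefore

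$$h(\xi-\kappa)\le h\le h(\xi).$$

For a nonexceptional commodity, let $i\in\{0,\dots,L+1\}$ be least such that $\tau_j\le\xi$ for all $j$ with $i\le j\le L$. Put $\sigma=2^{-i}M_k$.

If $i=0$, then $h_P\le M_k=\sigma$. If $i\ge1$, every $P\in A$ has $f^{i-1}_P\le\xi<\tau_{i-1}$. Hence $h_P\le h_P(\tau_{i-1})<2\sigma_{i-1}=4\sigma$.

If $i=L+1$, then $\sigma\le\eta$. Otherwise $\tau_i\le\xi-\kappa$, and (4) gives $N_i\ge D_2$. A path that contributes to $N_i$ has $h_P\ge h_P(\tau_i)>\sigma/2$. It also lies in $F(\xi)$, because $f^j_P<\kappa$ for $j<i$ and $f^j_P\le\tau_j\le\xi$ for $j\ge i$. By (8), such paths have weight at least $D_2-4rD_1\ge D_2/2$ within $A$. ∎

### 5.4 Balancing the Itineraries

Assign $T'=\lfloor T/(2|\Phi|)\rfloor$ days to each $\phi\in\Phi$, and call them *$\phi$-days*. The other $T_0\ge T/2$ days are *repair days*. All commodities share this calendar. The reference weights on a $\phi$-day are

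$$\nu^{(\phi)}=\hat y-\phi(\hat y-y).$$

For each commodity, let $\bar h=\frac1T\sum_{P\in A}\mu_Ph_P$.

**Lemma 4.** There are reference weights $y\le\nu^t\le\hat y$ and a schedule $z$ with $x(\nu^t)\le z^t\le(1+\delta)x(\nu^t)$ such that the following holds. For each nonexceptional commodity, the totals $\sum_t\lambda_{P_t}(\nu^t)$ of its used itineraries differ by at most $128n_2(\eta+\bar h)$.

*Proof.* We describe the itinerary of a random user. On a $\phi$-day her path will have law $\nu^{(\phi)}/|\nu^{(\phi)}|$. It suffices to obtain the correct expected path counts within each type of day, since we can finish by permuting the days of each type uniformly at random.

Exceptional commodities use the law $y/|y|$ and the reference weights $y$ on repair days, and choose independently on different days.

Now fix a nonexceptional commodity and put $\rho=\max\{\sigma,\eta\}$. Choose a maximal independent set $B\subseteq A$ and a path $o\in B$. Every $P\in A$ has a representation inside $B$ of error at most $\eta$. Any reference weights between floor and ceiling give lengths between $a$ and $a+h$. Consequently,

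$$\lambda_P(\nu^t)=a_o+\sum_{b\in B\setminus\{o\}}c_b(P)(a_b-a_o)+e^t_P,\tag{9}$$

where $c_b(P)\in\{-1,0,1\}$ does not depend on the reference weights, and $|e^t_P|\le5\rho$.

*Step 1: Switches.* A *switch* occupies a fixed set of days. Its random *content* is a pair of assignments of paths to those days, called *off* and *on*. Its *gain* is the total reference length when on minus the total when off.

A *coarse switch of type $b\in B\setminus\{o\}$* occupies $r$ repair days. By property 2, each path in $A$ has a random representation of error below $2\eta$ in which any path $Q$ occurs with probability at most $v_Q/D_1$. Draw such representations $(U,V)$ of $b$ and $(U',V')$ of $o$.

The off assignment lists $U$ and $V'$, and the on assignment lists $V$ and $U'$. The lists have equal length, at most $r$. Pad both to length $r$ with the same paths, drawn from $y/|y|$. The gain differs from $a_b-a_o$ by at most $4\eta+4r\sigma\le5r\rho$.

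*Fine switches* come in sizes $s=\sigma/4,\sigma/8,\dots$, for as long as $s\ge s_{\min}=40(\eta+\bar h)$. There are at most $L$ sizes. If there are any, then $\sigma>\eta$, so the second alternative in property 3 holds.

To construct a switch of size $s$, let $H_P(\phi)=\lambda_P(\hat y)-\lambda_P(\nu^{(\phi)})$ for $\phi\in[0,1]$. Since latencies are convex, $H_P$ is concave and nondecreasing, with $H_P(0)=0$ and $H_P(1)=h_P$. If $h_P>\sigma/2$, then

$$H_P(1/2)>s,\qquad H_P(0.9\phi)\ge0.9H_P(\phi),\qquad H_P(\phi)\le\phi M_k,$$

where the last inequality follows from (3). At the smallest positive $\phi\in\Phi$, we have $H_P(\phi)\le\eta\le s$. Hence $H_P(\phi)\in[0.9s,s]$ for some $\phi\in\Phi$. One value of $\phi$ works for a set $A_s\subseteq A$ of $\mu$-weight at least $D_2/(2|\Phi|)$.

By Markov's inequality, $A_0=\{Q\in A:h_Q\le4\bar h\}$ has $\mu$-weight at least $T/2$. Draw $P$ from $A_s$ and $Q$ from $A_0$, proportionally to $\mu$. The switch occupies one $0$-day and one $\phi$-day. When on, it puts $P$ on the $0$-day and $Q$ on the $\phi$-day. When off, it exchanges them. Its gain is

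$$H_P(\phi)-H_Q(\phi)\in[0.8s,s].$$

*Step 2: The daily flows.* A *battery* consists of $2n$ switches with the same law, where $n=n_1$ for coarse switches and $n=n_2$ for fine ones. At *setting* $j\in\{-n,\dots,n\}$, its first $n+j$ switches are on and the rest are off. A *bank* has one battery of each coarse type and each fine size. We install two banks, with all switches on disjoint days. They occupy $O(L^6)$ days, far fewer than $T'$. The remaining days are *plain*.

On plain repair days the path has law $y/|y|$. On plain $\phi$-days, choose the law that gives the required expected counts when all settings are zero. To see that this is possible, note that the required count of $P\in A$ is at least $T'\mu_P/(2T)\ge\mu_P/(8|\Phi|)$. The fine switches contribute at most

$$4Ln_2\,\mu_P\left(\frac{2|\Phi|}{D_2}+\frac2T\right)\le\frac{\mu_P}{8|\Phi|}.$$

To keep settings independent of contents, each bank will correct the fluctuations of the other. *Part 1* consists of the plain days and bank 2, and *part 2* consists of bank 1. Both parts are always evaluated with all settings zero.

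Let $X^i_b$ be the sum of $c_b$ over part $i$. In bank $i$, the coarse battery of type $b$ will receive the setting

$$j^i_b=\lfloor\mathbb EX^i_b\rfloor-X^i_b.\tag{10}$$

Fine batteries will receive settings of mean zero. We verify below that all settings are in range and that each is independent of its own battery's contents.

These rules already determine every expected path count, without reference to the lengths on repair days. The counts on $\phi$-days are as required. Let $u_Q$ be the expected number of repair days on which $Q$ is used as a member of a representation. There are at most $4rn_1$ coarse switches, so $u_Q\le8rn_1v_Q/D_1=v_Q/2$. All other uses of repair days have law $y/|y|$.

Put $u'=Tu/T_0\le v$. The repair-day law, scaled to total weight $T$, is

$$u'+\frac{T-|u'|}{|y|}\,y.$$

Choose $y+u'\le\hat y$ as the reference weights on repair days. Since $|y|+|u'|\le T$ and $T/|y|\le1+\delta$, the displayed weights lie between $y+u'$ and $(1+\delta)(y+u')$. The corresponding bounds hold on $\phi$-days and for exceptional commodities.

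Carry out this step for all commodities. All reference lengths are now fixed, and it remains to choose the joint law of the contents.

*Step 3: Limiting fluctuations.* We use a standard rounding fact. Suppose finitely many finitely valued random objects have prescribed laws, and each contributes to $q$ real sums. They can be coupled so that each sum differs from its mean by at most $2q$ times the largest absolute contribution to that sum.

Indeed, for $N$ objects, consider the polytope of $N$-tuples of probability vectors with the prescribed $q$ expected sums. A vertex has at most $N+q$ positive entries, so it leaves at most $q$ objects random. Express the given laws as a mixture of vertices, draw a vertex, and sample from it.

Apply this separately to each battery at setting zero, and to the block of plain days. Use the sums of the $c_b$ and the sum of the errors $e^t_P$ in (9), so that $q\le r$. Sample different blocks independently.

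An object contributes at most $r$ in absolute value to each $c_b$-sum, and at most $5r\rho$ to the error sum. A part has at most $2r$ blocks. Writing $Y^i$ for the error sum of part $i$, we obtain

$$|X^i_b-\mathbb EX^i_b|\le4r^3,\qquad|Y^i-\mathbb EY^i|\le20r^3\rho.$$

In particular, the settings (10) are in range.

*Step 4: Cancelling fluctuations.* Fix $i\in\{1,2\}$. Let $Z$ be the total reference length of part $i$, plus all changes caused so far by setting batteries of bank $i$.

Apply (10). By (9), the fluctuations of the $X^i_b$ cancel. Thus $Z$ lies within $20r^3\rho+5r^2n_1\rho\le30r^5\rho$ of a constant, and

$$|Z-\mathbb EZ|\le0.2n_2\rho.\tag{11}$$

Set the fine batteries in decreasing order of size. We maintain that $|Z-\mathbb EZ|\le0.8n_2s$ before size $s$ is used. For the first size, $s=\sigma/4=\rho/4$, this is (11).

Let $m\in[0.8s,s]$ be the mean gain of a switch of size $s$. Choose the setting $j$ by unbiased randomized rounding of $-(Z-\mathbb EZ)/m$ to an adjacent integer. Then $|j|\le n_2$ and $\mathbb Ej=0$.

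Like (10), this setting is independent of its battery's contents: it depends only on part $i$, on earlier batteries of bank $i$, and on the rounding coins. The change in $Z$ therefore has mean zero. It differs from $jm$ by at most $0.2n_2s$, so afterwards

$$|Z-\mathbb EZ|\le s+0.2n_2s\le0.8n_2(s/2).$$

At the end, $|Z-\mathbb EZ|\le0.8n_2s_{\min}$. If there are no fine batteries, this follows from (11), because then $\rho<4s_{\min}$.

The user's total is the sum of the two final values of $Z$. Its range is at most $3.2n_2s_{\min}=128n_2(\eta+\bar h)$. ∎

### 5.5 Completing the Proof

*Proof of Theorem 2.* Apply Lemma 1 to the schedule of Lemma 4, with $w^t=x(\nu^t)$ and $\gamma=\delta$. This is allowed because $(1+\delta)^2\le1+3\delta$.

Each commodity has $|\hat y-y|\le W$. By (3),

$$\sum_kd_k\bar h_k=\bigl\langle x(\hat y),\ell(x(\hat y))-\ell(x(y))\bigr\rangle\le\sum_ex^*_e\ell'_e(x^*_e)\,x(\hat y-y)_e\le\delta M.$$

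Take $R_k=128n_2(M_k/T+\bar h_k)/T$ for nonexceptional commodities and $R_k=M_k$ for exceptional ones. For large $T$,

$$\sum_kd_kR_k\le\frac{128n_2}T\Bigl(\frac1T+\delta\Bigr)M+\frac M{T^2}\le\delta^2M.$$

On each day, (3) also gives

$$\langle\ell(z^t)-\ell(w^t),z^t-w^t\rangle\le\delta^2\sum_ex^*_e\ell'_e(x^*_e)\,x(\mu)_e\le\delta^2M.$$

Thus $R\le2\delta^2M$, and every equilibrium costs at most $SC(x^*)+2\delta M$. By (1), this is at most $\mathrm{OPT}(1+5\delta)$. ∎

**Corollary 1.** Let $T\ge2$ and $\varepsilon=C\log^{10}T/T$.

1. If the latencies are polynomials of degree at most $p$ with nonnegative coefficients, some envy-free schedule costs at most $(1+\varepsilon)^{p+1}\mathrm{OPT}(1)$.
2. Suppose the latencies are M/M/1 delays $1/(u_e-x)$ and the demand can be routed at finite cost. After all capacities $u_e$ are multiplied by $1+\varepsilon$, some envy-free schedule costs no more than the original optimum.

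*Proof.* For the first claim, scale an optimal flow by $1+\varepsilon$.

For the second, interpret a delay as infinite at and above capacity. Our constructions evaluate latencies only at loads up to $x^*$. A potential minimizer has finite cost, and Lemma 1 applies to it. Hence Theorem 2 supplies an envy-free schedule in the enlarged network. Finally, $\sum_ex_e/(u_e-x_e)$ is unchanged when loads and capacities are scaled together. ∎

## 6 The Exact Rate for BPR Latencies

The example in Section 3 suggests that $\varepsilon_T$ might be $O(1/T)$. This is false. For BPR instances with unrestricted exponent, we show that $\varepsilon_T=\Theta(\log T/T)$.

### 6.1 A Logarithm Is Necessary

**Theorem 3.** For all sufficiently large integers $p$ and all $T\ge p^2$, there is a BPR instance with exponent $p$ and a single destination in which every envy-free $T$-day schedule costs at least

$$\bigl(1+\Omega(p\log p/T)\bigr)\,\mathrm{OPT}(1).$$

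Consequently, $\varepsilon_T=\Omega(\log T/T)$ for BPR instances.

*Proof.* We create $J$ detours, each of which the optimum uses for half a day per user. Their lengths force almost all users to take each detour the same integer number of times.

*The instance.* Let $J=\lfloor(\ln p)/250\rfloor$. Choose $\alpha_1,\dots,\alpha_J\in[(p+1)/4,(p+1)/2]$ such that

$$|\langle\alpha,m\rangle|>\sqrt p\quad\text{for all }m\in\mathbb Z^J\text{ with }0<\|m\|_1\le20J.\tag{12}$$

There are at most $2^{22J}$ such vectors. Under a uniform choice of $\alpha$, each violates (12) with probability at most $8/\sqrt p$. A valid choice therefore exists. Put $c_i=1-\alpha_i/(p+1)\in[1/2,3/4]$.

The main commodity sends one unit from $s$ to $s'$. A direct edge has latency $(x/x_0)^p$, where $x_0=1-J/(2T)$. Detour $i$ consists of an edge $(s,s_i)$ with constant latency $\alpha_i$ and an edge $(s_i,s')$ with latency $c_i(Tx/p)^p$. A separate commodity sends $(p-\frac12)/T$ units from $s_i$ to $s'$.

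If the main commodity sends $1/(2T)$ on each detour, all its paths have marginal cost $p+1$. This flow is optimal, and $\mathrm{OPT}(1)\le2$.

Suppose instead that it sends $y_i$ on detour $i$. Edge $(s_i,s')$ then contributes $(c_ip/T)w_i^{p+1}$ to the cost, where $w_i=1+(Ty_i-\frac12)/p$. For $w\ge1-1/(2p)$, the second derivative of $w^{p+1}$ is at least $p^2/2$. The first-order terms around the optimum cancel, so

$$SC-\mathrm{OPT}(1)\ge\frac p{8T}\sum_i\Bigl(Ty_i-\frac12\Bigr)^2.$$

*A cheap schedule stays near this flow.* Suppose an envy-free schedule costs less than $\mathrm{OPT}(1)+pJ/(128T)$. Then

$$\frac1T\sum_{t,i}\Bigl(Ty^t_i-\frac12\Bigr)^2<\frac J{16}.\tag{13}$$

Let $N_i$ count the days that a random user of the main commodity spends on detour $i$. Since $\mathbb EN_i=\sum_ty^t_i$, Cauchy–Schwarz gives

$$\sum_i\Bigl|\mathbb EN_i-\frac12\Bigr|<\frac J4.\tag{14}$$

Call a user *typical* if she never takes a detour $i$ on a day with $Ty^t_i>100J$. On such days $Ty^t_i\le(Ty^t_i-\frac12)^2/(25J)$. By (13), at most a $1/400$ fraction of the users are atypical. A typical user meets latency at most $H=e^{100J}\le p^{0.4}$ on the second edge of any detour.

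*Typical users have identical counts.* The direct edge has latency $\ell^t\le x_0^{-p}\le2$ on every day $t$. Subtract $\sum_t\ell^t$ from each user's total. By envy-freeness, the result is a common number $K$. Each detour day contributes at least $\alpha_i-2\ge p/5$ to it. Therefore all users satisfy $\|N\|_1\le5K/p$, while typical users satisfy

$$|K-\langle\alpha,N\rangle|\le H\|N\|_1.$$

By (14) and Markov's inequality, some typical user has $\|N\|_1\le2J$. Hence $K\le2Jp$, and every user has $\|N\|_1\le10J$.

Any two typical users now have $|\langle\alpha,N-N'\rangle|\le20JH\le\sqrt p$. By (12), all typical users share one integer vector $N^0$. It follows that $\|\mathbb EN-N^0\|_1\le J/20$. Together with (14), this gives $\sum_i|N^0_i-\frac12|<J/2$, which is impossible.

Every envy-free schedule thus costs at least $(1+pJ/(256T))\,\mathrm{OPT}(1)$. For the last claim, take $p=\lfloor\sqrt T\rfloor$ and use $\mathrm{OPT}(1+\varepsilon)\le(1+\varepsilon)^{p+1}\mathrm{OPT}(1)$. ∎

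### 6.2 A Matching Construction

With a common exponent, it is enough to equalize free-flow times. These do not depend on traffic, so no fixed point is needed.

**Theorem 4.** For every BPR instance and every $T\ge2$, there is a menu whose equilibria cost at most $\mathrm{OPT}(1+O(\log T/T))$, with an absolute constant. Given an optimal path flow at the demand specified in the proof, an implicit description of the menu can be computed with a number of arithmetic operations polynomial in $T$ and the input size.

*Proof.* Theorem 1 covers bounded $T$. Otherwise define $\delta\le1$ by $1+\delta=(T^3+1)^{2/(T-1)}$, so that $\delta=\Theta(\log T/T)$. Let $x^*$ attain $\mathrm{OPT}(1+3\delta)$.

Label each used path $P$ of commodity $k$ with the integer $n_P=\lfloor T^2\ell_P(0)/M_k\rfloor\le T^2$, or with zero if $M_k=0$. Draw paths independently in proportion to their optimal flows, and let $q_P$ be the probability of $P$. Let $S_t$ be the sum of $t$ labels, and put $Q_t=\max_s\Pr[S_t=s]$.

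The sequence $Q_t$ is nonincreasing, with $Q_0=1$ and $Q_{T-1}\ge1/(T^3+1)$. Also,

$$\prod_{t=1}^{T-1}\frac{Q_{t-1}}{Q_t}\cdot\frac{Q_{T-t-1}}{Q_{T-t}}=Q_{T-1}^{-2}.$$

Thus, for some $t$, both ratios are at most $1+\delta$.

Draw the first $t$ paths conditioned on their label sum taking a most likely value $s$. Do the same for the remaining $T-t$ paths. On a day in the first block, $P$ has probability

$$q_P\,\frac{\Pr[S_{t-1}=s-n_P]}{Q_t}\le(1+\delta)q_P.$$

The same bound holds in the second block. We obtain a schedule $z$ whose daily loads are at most $x^*/(1+\delta)$, with a constant label total for each commodity.

Offer all itineraries over the labeled paths that have this total. Their average free-flow times differ by at most $M_k/T^2$. For an equilibrium $x$, put

$$B=\frac1T\sum_{t,e}\beta_e(x^t_e)^{p+1},\qquad G=\frac1T\sum_{t,e}\beta_e(x^t_e)^pz^t_e,\qquad B^*=\sum_e\beta_e(x^*_e)^{p+1}.$$

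Inequality (2) gives $B\le G+M/T^2$, and Young's inequality gives $(1+\delta)G\le\max\{B,B^*\}$. Hence $G\le\max\{B^*,M/(\delta T^2)\}$. By (2) and (1), the cost of $x$ is at most

$$\frac1T\sum_t\langle\alpha,z^t\rangle+G\le SC(x^*)+\delta M\le\mathrm{OPT}(1+4\delta).$$

The laws of the $S_t$ are computed by convolution. The menu is the set of source–sink paths in a layered graph that records the day and the label total so far. ∎

## 7 Conclusion

Over a bounded number of days, fairness in expectation can be replaced by exact equality of realized travel times. For convex latencies, the price is at most that of carrying a $\mathrm{polylog}(T)/T$ fraction of additional traffic, whatever the network and however steep its latencies. For BPR latencies with unrestricted common exponent, the right fraction is $\Theta(\log T/T)$.

The constants in Theorem 2 are large, so Theorem 1 is the useful explicit bound for short horizons. Three questions remain open.

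1. Is $\varepsilon_T=\Theta(\log T/T)$ for all convex latencies? Our bounds differ by a factor of $\log^9T$.
2. Can the menu of Theorem 2 be found in polynomial time? Our proof uses Brouwer's theorem.
3. What is the rate without convexity? We know only that it lies between $\Omega(\log T/T)$ and $2/\sqrt T$. This gap remains even when $x\ell_e(x)$ is convex, as assumed in [2].

## References

[1] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.

[2] S. Basu, G. Yang, T. Lianeas, E. Nikolova and Y. Chen. Reconciling selfish routing with social good. arXiv:1707.00208, 2017.

[3] O. Jahn, R. H. Möhring, A. S. Schulz and N. E. Stier-Moses. System-optimal routing of traffic flows with user constraints in networks with congestion. *Operations Research*, 2005.

[4] J. R. Correa, A. S. Schulz and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. *Operations Research*, 2007.

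[5] G. Christodoulou, E. Koutsoupias and P. G. Spirakis. On the performance of approximate equilibria in congestion games. *Algorithmica*, 2011.

[6] P.-Y. Su, A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen and S. Sastry. Average unfairness in routing games. arXiv:2601.16187, 2026.

[7] V. Bonifaci, T. Harks and G. Schäfer. Stackelberg routing in arbitrary networks. *Mathematics of Operations Research*, 2010.

[8] M. Hoffmann, M. Bujak, G. Jamróz and R. Kucharski. Wardropian Cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with Cyclical User Equilibrium for compliant connected autonomous vehicles. arXiv:2507.19675, 2025.

[9] M. Salazar, D. Paccagnan, A. Agazzi and W. P. M. H. Heemels. Urgency-aware optimal routing in repeated games through artificial currencies. *European Journal of Control*, 2021.

[10] L. Pedroso, W. P. M. H. Heemels and M. Salazar. Urgency-aware routing in single origin-destination itineraries through artificial currencies. arXiv:2303.16945, 2023.

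[11] M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

[12] B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 2011.

[13] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
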